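# A Fibonacci lower bound for the semismooth approach to semi-infinite programming with superfluous indices

Claude

*Autonomous unpublished manuscript*

**Abstract** The semismooth approach to semi-infinite programming applies Newton's method to a Karush-Kuhn-Tucker system with $p$ copies of the lower level problem. At a nondegenerate minimizer with one active index and $p=1$, an initial error $\varepsilon$ becomes $O(\varepsilon^{2^k})$ after $k$ steps. We show how much of this survives for $p\ge2$. For the Fischer-Burmeister function and under a third order condition, there are starting points arbitrarily close to the solution for which the exact error exponents are Fibonacci numbers. The condition is generic if there are at least two variables and the active index is not a vertex. If the index is also interior, the exponents $1,1,2,3,5,8,\dots$ occur for a positive fraction of all starting directions, and this fraction is $1-O(p^{-1/2})$. If it is moreover scalar, we determine the error along the whole sequence and show that the residual does not converge q-quadratically. We also give lower bounds for the min function and for the damped method.

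**Keywords** Generalized semi-infinite optimization · Semismooth Newton method · NCP function · Nonisolated solution · Order of convergence

**AMS subject classifications** 90C34 · 90C33 · 49M15 · 65H10

## 1 Introduction

This article concerns the limits of a Newton method for problems of the form

$$GSIP:\qquad \text{minimize } f(x)\quad\text{subject to}\quad g(x,y)\le0\ \text{ for all } y\in Y(x),$$

with $x\in\mathbb R^n$ and

$$Y(x)=\{y\in\mathbb R^m\mid v_j(x,y)\le0,\ j=1,\dots,q\}.$$

Since we are after lower bounds, we take $f$, $g$ and the $v_j$ of class $C^\infty$.

The semismooth approach fixes a number $p$, couples the upper level Karush-Kuhn-Tucker (KKT) conditions with $p$ copies of the lower level ones, and turns complementarity into equations by an NCP function. It is due to Qi, Wu and Zhou [10] for standard semi-infinite programs; see [7] for a smoothing variant. Stein and Tezel [11] extended it to *GSIP* with a convex lower level. They obtained local quadratic convergence, for both the Fischer-Burmeister function and the min function, under the Reduction Ansatz and without upper level strict complementarity. In [12] they also removed lower level strict complementarity. Dai and Zhang [1] prove a related regularity theorem for minimax problems.

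The local theory in [10–12] rests on nonsingular generalized Jacobians, so no two copies may represent the same active index. Yet the number of active indices is in general unknown, and the optimality conditions only guarantee that $p=n$ is enough. A larger $p$ than necessary does no harm to solvability, because copies may coincide or carry a zero multiplier. For a convex lower level the Reduction Ansatz leaves only one active index, so the copies must coincide whenever $p\ge2$. We ask how far the convergence theorem of [11] extends to such superfluous copies.

We consider a nondegenerate minimizer with exactly one active index. The lower level may be convex or not. Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers. Our results for $p\ge2$ are of three kinds. The first two concern full Fischer-Burmeister steps and need the third order condition in Assumption 3.3.

1. For suitable starting points at distance of order $t^3$ from the solution set, the error after $k$ steps has exact order $t^{F_{k+4}}$ as $t\to0$ (Theorem 4.1). In an estimate which is uniform over nearby starting points, the order $2$ thus drops to at most $(1+\sqrt5)/2$.
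2. For an interior active index this behavior is typical. An initial error $\varepsilon$ becomes $\varepsilon^{F_{k+1}}$ for a fraction of the starting directions which is positive and tends to one as $p\to\infty$ (Theorem 4.2). If also $m=1$, the error is $(\Theta(\varepsilon))^{F_{k+1}}\varrho^{2^k}$ uniformly in $k$, where $\varrho$ tends to a number in $(0,1)$ as $\varepsilon\to0$ (Theorem 4.3). Each such sequence still converges r-quadratically, but the accuracy of its starting point enters only with the Fibonacci exponents.
3. With the min function, already the first step is undefined or leaves a fixed neighborhood of the solution set, for suitable starting points if the index is not a vertex and for almost all directions if it is interior (Theorem 4.4). Under a nonresonance condition, and for almost all directions, no fixed number of steps of the damped method of [10, 11] improves the order of magnitude of the residual (Theorem 4.5).

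Singular solutions are well known to slow down Newton's method, typically to a linear rate [4, 6]. Several modified methods restore fast convergence at nonisolated solutions [3, 13–15]. We know of no earlier analysis of the rate with superfluous indices. Two ingredients have classical counterparts. The Fischer-Burmeister step weights the copies by their squared multipliers, much like Dikin's scaling [2]. The errors then obey the recursion known from the secant method [8]. Here this recursion has a bilevel origin: the spread of the copies produces the next error in $x$, and the error in $x$ contracts the spread.

Section 2 introduces the system and its zeros, and Sect. 3 analyzes one Newton step. The lower bounds are proved in Sect. 4. Section 5 gives examples and Sect. 6 some final remarks. An appendix contains an identity for the Fischer-Burmeister function and the genericity proof.

## 2 Preliminaries on the semismooth system

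Let $\psi$ be one of the NCP functions

$$\psi_{FB}(\mu,s)=\sqrt{\mu^2+s^2}-\mu-s,\qquad \psi_{min}(\mu,s)=-\min\{\mu,s\}.$$

With $w=(y,\gamma)\in\mathbb R^{m+q}$ and $\mathcal L=g-\sum_j\gamma_jv_j$ put

$$G(x,w)=g(x,y),\qquad A(x,w)=\nabla_x\mathcal L,\qquad \Phi(x,w)=\big(\nabla_y\mathcal L,\ (\psi(\gamma_j,-v_j))_{j\le q}\big).$$

The system from [11] for $z=(x,\mu,w_1,\dots,w_p)$ is

$$T(z)=\begin{pmatrix}\nabla f(x)+\sum_{i=1}^p\mu_iA(x,w_i)\\ \big(\psi(\mu_i,-G(x,w_i))\big)_{i\le p}\\ \big(\Phi(x,w_i)\big)_{i\le p}\end{pmatrix}=0.\tag{1}$$

All iterates considered below are differentiability points of $T$. The semismooth Newton method [9] is then

$$T(z^k)+DT(z^k)(z^{k+1}-z^k)=0.\tag{2}$$

The *damped method* [11, Algorithm 5.1] uses the merit function $\Psi=\frac12\|T\|^2$. It keeps the Newton direction $d$ if $d$ exists and $\nabla\Psi^Td\le-c_0\|d\|^{r_0}$, where $c_0>0$ and $r_0>2$. Otherwise it takes $d=-\nabla\Psi$. Its step size is the first of $1,\lambda,\lambda^2,\dots$ to pass the Armijo test, where $0<\lambda<1$.

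The following assumption holds throughout.

**Assumption 2.1** The feasible point $\bar x$ has exactly one active index $\bar y$. The Reduction Ansatz holds, that is, $\bar y$ satisfies linear independence, strict complementarity and the second order sufficient condition in the lower level. Let $\bar\gamma$ be its multiplier, $\bar w=(\bar y,\bar\gamma)$, and $\varphi$ the local optimal value function of the lower level. Then $a=\nabla\varphi(\bar x)\neq0$, we have $\nabla f(\bar x)+\bar\mu a=0$ with $\bar\mu>0$, and $H=\nabla^2f(\bar x)+\bar\mu\nabla^2\varphi(\bar x)$ is positive definite on $a^\perp$.

Under the Reduction Ansatz, $\Phi$ is smooth near $(\bar x,\bar w)$ and $D_w\Phi$ is nonsingular. The solution $w(x)$ of $\Phi(x,w)=0$ satisfies $\varphi(x)=G(x,w(x))$ and $\nabla\varphi(x)=A(x,w(x))$; see [5, 11]. The matrix

$$K=\begin{pmatrix}H&a\\a^T&0\end{pmatrix}$$

is nonsingular as well. We call $\bar y$ *interior* if no $v_j$ is active, and a *vertex* if $m$ of them are active.

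Let $\Delta=\{\mu\ge0\mid\sum_i\mu_i=\bar\mu\}$. Each $\bar z_\mu=(\bar x,\mu,\bar w,\dots,\bar w)$ with $\mu\in\Delta$ is a zero of $T$. We describe a nearby point $z$ by

$$\xi=x-\bar x,\quad \zeta_i=(\xi,w_i-\bar w),\quad \nu=\sum_i\mu_i-\bar\mu,\quad \delta_i=w_i-w_1,\quad e_i=w_i-w(x),\quad s_i=-G(x,w_i),$$

and we put

$$E=|\nu|+\max_i\|\zeta_i\|,\qquad W=\max_i\|\delta_i\|,\qquad \bar e=\max_i\|e_i\|,\qquad s=s_1.$$

Thus $E$ is the error and $W$ is the spread of the copies. The numbers $W$, $\bar e$ and $s$ are $O(E)$. Derivatives without arguments are taken at $(\bar x,\bar w)$, and $\asymp$ denotes two-sided bounds with positive constants.

**Lemma 2.2** *If $\mu\ge0$ and $E$ is small, then $\|T(z)\|\asymp E$.*

*Proof* The upper bound follows from Lipschitz continuity and $\psi(\mu_i,0)=0$. Conversely, the last block of (1) gives $\bar e=O(\|T\|)$. The row of the largest $\mu_i$ gives $s_i=O(\|T\|)$. Hence $\varphi(x)$ and $\nabla f(x)+(\bar\mu+\nu)\nabla\varphi(x)$ are $O(\|T\|)$. Since $K$ is nonsingular, so are $\xi$ and $\nu$. □

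For $p=1$ the theorem of [11] applies and gives, for both NCP functions and all nearby starting points,

$$E(z^k)\le\big(CE(z^0)\big)^{2^k}.\tag{3}$$

From now on let $p\ge2$.

## 3 The Newton step with superfluous indices

For $\delta\in\mathbb R^{m+q}$ define $h\delta\in\mathbb R^n$, $\ell\delta\in\mathbb R$ and $\Lambda\delta$ by

$$K\begin{pmatrix}h\delta\\ \ell\delta\end{pmatrix}=-\begin{pmatrix}D_wA\,\delta\\0\end{pmatrix},\qquad \Lambda\delta=(h\delta,\,Dw(\bar x)h\delta).$$

We also need the forms

$$\beta(\zeta,\delta)=(D_w\Phi)^{-1}D^2\Phi[\zeta,(0,\delta)],\qquad b(\zeta,\delta)=D^2G[\zeta,(0,\delta)]-D_wG\,\beta(\zeta,\delta),$$

$$\kappa(\zeta)=\tfrac12D^2G[\zeta,\zeta],\qquad Q(e)=-D_w^2G[e,e].$$

### 3.1 Elimination of the lower level

Let $\mu\ge0$ and let $E$ be small. A plus sign marks quantities at the next iterate. For arbitrary $(\xi^+,\mu^+)$, the last block of (2) determines $w_i^+$ by

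$$\Phi(x,w_i)+D\Phi(x,w_i)(\zeta_i^+-\zeta_i)=0.\tag{4}$$

Put

$$\sigma_i=s_i-DG(x,w_i)(\zeta_i^+-\zeta_i),\qquad \delta'=\sum_i(\mu_i^+-\mu_i)\delta_i.$$

These quantities are affine in $(\xi^+,\mu^+)$.

**Lemma 3.1** *For both NCP functions the following hold.*

*(a) We have $w_i^+-\bar w=Dw(\bar x)\xi^+$ and $\sigma_i=-a^T\xi^+$, both up to $O(E(E+\|\xi^+\|))$. The first block of the left-hand side of (2) equals*

$$H\xi^++a\nu^++D_wA\,\delta'+O\big(E(E+\|\xi^+\|+|\nu^+|+W\|\mu^+-\mu\|)\big).$$

*(b) We have $\sigma_i-\sigma_1=O(W(E+\|\xi^+\|))$. If $\xi^+=O(E)$, then with $\zeta_i^*=\frac12(\zeta_1+\zeta_i)-\zeta_1^+$,*

$$\delta_i^+=\beta(\zeta_i^*,\delta_i)+O(E^2\|\delta_i\|),\qquad \sigma_i-\sigma_1=b(\zeta_i^*,\delta_i)+O(E^2\|\delta_i\|).$$

*(c) If $\bar y$ is interior, then $s_i-s=O(W\bar e)$ and $\sigma_i-\sigma_1=O(W\bar e(1+\|\xi^+\|))$. Moreover,*

$$\sigma_i-\sigma_1=\tfrac12\big(Q(e_1)-Q(e_i)\big)+O\big(\bar e^2(E+\|\xi^+\|)\big).$$

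*Proof* (a) The linearizations of a smooth map at $(x,w_i)$ and at $(\bar x,\bar w)$ differ at $(x^+,w_i^+)$ by $O(E(E+\|\zeta_i^+\|))$. Apply this first to $\Phi$, and then to $G$, $A$ and $\nabla f$. On the vector $(\xi^+,Dw(\bar x)\xi^+)$, the maps $DG$ and $DA$ take the values $a^T\xi^+$ and $\nabla^2\varphi(\bar x)\xi^+$. The remaining term of the first block is

$$\sum_i(\mu_i^+-\mu_i)A(x,w_i)=(\nu^+-\nu)(a+O(E))+D_wA\,\delta'+O(EW\|\mu^+-\mu\|).$$

Adding the terms gives the formula.

(b) Keep $x$ and $\xi^+$ fixed, and let $w$ move from $w_1$ to $w_i$ with velocity $\delta_i$. Differentiation of (4) and of the definition of $\sigma$ gives

$$\dot w^+=D_w\Phi(x,w)^{-1}D^2\Phi(x,w)[\zeta-\zeta^+,(0,\delta_i)],$$

$$\dot\sigma=D^2G(x,w)[\zeta-\zeta^+,(0,\delta_i)]-D_wG(x,w)\dot w^+.$$

Now integrate. If $\xi^+=O(E)$, then $\zeta^+=\zeta_1^++O(E^2)$ along the segment by (a).

(c) Here $D_wG(x,w(x))=0$. Therefore $G(x,w(x)+e)=\varphi(x)-\frac12Q(e)+O(E\|e\|^2)$, with a smooth remainder. By (4),

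$$w_i^+-w_i-Dw(x)(\xi^+-\xi)=-e_i+O(\|e_i\|^2)+O(\|e_i\|)(\xi^+-\xi).$$

The chain rule yields

$$\sigma_i=-\varphi(x)-D\varphi(x)(\xi^+-\xi)-G_0(x,e_i)-G_1(x,e_i)(\xi^+-\xi),$$

where $G_0$ and $G_1$ are smooth, $G_0=\frac12Q(e)+O(E\|e\|^2)$ and $G_1=O(\|e\|^2)$. A smooth function which is $O(\|e\|^2)$ has Lipschitz constant $O(\bar e)$ in $e$ on $\|e\|\le\bar e$. Since $e_i-e_1=\delta_i$, all three assertions follow. □

### 3.2 The Fischer-Burmeister step

Let $\psi=\psi_{FB}$. By Lemma A.1, the second block of (2) reads

$$s_i^2\mu_i^++2m_i^2\sigma_i=0,\qquad\text{where } |m_i-\mu_i|\le|s_i|.\tag{5}$$

If all $s_i\ne0$, put

$$\tau=\Big(\sum_j\frac{2m_j^2}{s_j^2}\Big)^{-1},\qquad \theta_i=\frac{2\tau m_i^2}{s_i^2},\qquad \bar\sigma=\sum_i\theta_i\sigma_i.$$

Then $\sum_i\theta_i=1$, and (5) is equivalent to

$$\bar\sigma=-\tau(\bar\mu+\nu^+),\qquad \mu_i^+=\theta_i\Big(\bar\mu+\nu^+-\frac{\sigma_i-\bar\sigma}{\tau}\Big).\tag{6}$$

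**Lemma 3.2** *Let $\mu\ge0$, $s\neq0$, and let $E$ be sufficiently small. Suppose that either*

*(i) $\pi:=WE/s^2$ is sufficiently small, or*

*(ii) $\bar y$ is interior and $\pi:=W\bar e/s^2$ lies below a fixed bound.*

*Then $s_i/s$ is $1+O(\pi)$ in case (i) and $1+O(\pi|s|)$ in case (ii). The matrix $DT(z)$ exists and is nonsingular. The Newton step satisfies (6) with $\tau\asymp s^2$ and $(\sigma_i-\bar\sigma)/\tau=O(\pi)$, and*

$$\zeta_i^+=\Lambda\delta'+O(E^2),\qquad \nu^+=\ell\delta'+O(E^2),\tag{7}$$

$$\delta_i^+=\beta(\zeta_1,\delta_i)+O\big((W+E^2)\|\delta_i\|\big),\tag{8}$$

$$s^+=\sigma_1-\kappa(\zeta_1-\zeta_1^+)+O(E^3),\qquad \sigma_1=O(s^2),\tag{9}$$

$$e_i^+=\tfrac12(D_w\Phi)^{-1}D^2\Phi[\zeta_i-\zeta_i^+,\zeta_i-\zeta_i^+]+O(E^3).\tag{10}$$

*Proof* In case (i) we have $s_i-s=O(W)$ and $W/|s|=\pi|s|/E=O(\pi)$. In case (ii) use Lemma 3.1(c). So all $s_i$ are nonzero, $T$ is differentiable at $z$, and $\tau\asymp s^2$.

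Take $(\xi^+,\nu^+)$ as unknowns and define $\mu^+$ by the second formula in (6). Its entries automatically sum to $\bar\mu+\nu^+$. By Lemma 3.1(b) and (c),

$$W\|\mu^+-\mu\|=O(W)+O(W)|\nu^+|+O(\epsilon)\|\xi^+\|,$$

where $\epsilon=W^2/s^2$ in case (i) and $\epsilon=W$ in case (ii). In both cases $\epsilon$ is small.

The first block of (2) and the first formula in (6) now form a square linear system for $(\xi^+,\nu^+)$. By Lemma 3.1(a), after a change of sign in the last row, its matrix is $K+O(E+\epsilon)$ and its right-hand side is $O(W+E^2)$. Hence (2) has a unique solution, and $(\xi^+,\nu^+)=O(W+E^2)$.

It follows that $(\sigma_i-\bar\sigma)/\tau=O(\pi)$, $\sigma_1=O(s^2)$ and $\mu^+=O(1)$. All remainders in Lemma 3.1(a) are then $O(E^2)$, which proves (7). Lemma 3.1(b) gives (8). Formulas (9) and (10) follow from Taylor expansion of $G$ and $\Phi$ about $(x,w_i)$, together with $\Phi(x^+,w_i^+)=(D_w\Phi+O(E))e_i^+$. □

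### 3.3 The model recursion

For small $\pi$ and $E$, formula (6) says that $\mu^+$ is close to $S(\mu)$, where

$$S_i(\mu)=\bar\mu\,\mu_i^2/\|\mu\|^2.$$

The multipliers therefore keep moving, however small the error is. Formulas (7) and (8) then suggest $E^+\asymp W$ and $W^+\asymp EW$, which is the Fibonacci recursion for the exponents. The next condition prevents the leading coefficients from vanishing. In it, $\beta$ is formed with $\psi_{FB}$, and all maps are extended complex multilinearly.

**Assumption 3.3** There is $\delta^*\in\mathbb C^{m+q}$ with $\beta(\Lambda\delta^*,\delta^*)=\delta^*$ and $\kappa(\Lambda\delta^*)\ne0$.

This involves derivatives of the data up to order three at one point. By Proposition A.2 it is generic if $n\ge2$ and $\bar y$ is not a vertex.

Given $\hat\mu^0\in\Delta$, $\hat\zeta^0$ and $\hat\delta_1^0=0,\hat\delta_2^0,\dots,\hat\delta_p^0$, define

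$$\hat\mu^{k+1}=S(\hat\mu^k),\qquad \hat\zeta^{k+1}=\Lambda\sum_i(\hat\mu_i^{k+1}-\hat\mu_i^k)\hat\delta_i^k,\qquad \hat\delta_i^{k+1}=\beta(\hat\zeta^k,\hat\delta_i^k),\tag{11}$$

$$\hat s^0=-DG\,\hat\zeta^0,\qquad \hat s^1=-\frac{\bar\mu(\hat s^0)^2}{2\|\hat\mu^0\|^2}-\kappa(\hat\zeta^0),\qquad \hat s^{k+1}=-\kappa(\hat\zeta^k)\quad(k\ge1).\tag{12}$$

We call the initial data *regular* if, for every $k$, we have $\hat s^k\ne0$, the $x$-component of $\hat\zeta^k$ is nonzero, and $\hat\delta_1^k,\dots,\hat\delta_p^k$ are distinct.

**Lemma 3.4** *Let Assumption 3.3 hold, and let $\hat\mu^0\in\Delta$ have positive entries which are not all equal. Then almost all $(\hat\zeta^0,\hat\delta_2^0,\dots,\hat\delta_p^0)$ are regular.*

*Proof* Regularity requires that countably many polynomial maps of the initial data do not vanish. It suffices to find, for each of them, a complex point where it is nonzero. The linear form $\hat s^0$ is nonzero because $a\neq0$.

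For the others take $\hat\zeta^0=\Lambda\delta^*$ and $\hat\delta_i^0=c_i\delta^*$ with $c_1=0$. Then $\hat s^0=-a^Th\delta^*=0$. By induction,

$$\hat\zeta^k=\alpha_k\Lambda\delta^*,\qquad \hat\delta_i^k=c_i\,\alpha_0\cdots\alpha_{k-1}\delta^*,\qquad \hat s^{k+1}=-\alpha_k^2\kappa(\Lambda\delta^*),$$

where $\alpha_0=1$ and

$$\alpha_{k+1}=\alpha_0\cdots\alpha_{k-1}\sum_i(\hat\mu_i^{k+1}-\hat\mu_i^k)c_i.$$

Each $\hat\mu^{k+1}-\hat\mu^k$ is nonzero and has sum zero. So the last sum is a nonzero linear form in $c_2,\dots,c_p$. Choose distinct $c_i$ outside the kernels of these countably many forms. Then all $\alpha_k\ne0$. Finally, $h\delta^*\neq0$ because $\kappa(\Lambda\delta^*)\ne0$. □

## 4 Lower bounds for the semismooth Newton method

### 4.1 The Fibonacci law

For initial data as in Sect. 3.3 and $t>0$, let $z^0(t)$ be given by

$$\mu=\hat\mu^0,\qquad \zeta_1=t^3\hat\zeta^0,\qquad \delta_i=t^5\hat\delta_i^0.\tag{13}$$

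**Theorem 4.1** *Let Assumption 3.3 hold and $\psi=\psi_{FB}$. Let $\hat\mu^0\in\Delta$ have positive entries which are not all equal. Then for almost all initial data in (13) and every fixed $k$, the first $k$ steps of (2) are well defined for small $t$, and*

$$\|x^k-\bar x\|\asymp\|T(z^k)\|\asymp t^{F_{k+4}}\qquad(t\to0).$$

*Proof* Take regular data and put $n_k=F_{k+4}$. We show by induction that $\mu^k\to\hat\mu^k$, $\nu^k=O(t^{n_k})$ and

$$\zeta_1^k=t^{n_k}(\hat\zeta^k+o(1)),\qquad \delta_i^k=t^{n_{k+1}}(\hat\delta_i^k+o(1)),\qquad s^k=t^{2n_{k-1}}(\hat s^k+o(1)).$$

For $k=0$ the last exponent is to be replaced by $3$, and the assertions follow from (13).

Suppose that they hold at step $k$. For $k=0$ we have $\pi=WE/s^2=O(t^2)$. For $k\ge1$ we have $\pi=O(t^{F_k})$, because

$$n_{k+1}+n_k-4n_{k-1}=F_{k+6}-4F_{k+3}=F_k.$$

Hence Lemma 3.2(i) applies, and (6) gives

$$\mu^{k+1}\to S(\hat\mu^k),\qquad \sigma_1=-\frac{\bar\mu s^2}{2\|\hat\mu^k\|^2}(1+o(1)).$$

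Since $2n_k>n_{k+1}$, formulas (7) and (8) yield the assertions for $\zeta_1^{k+1}$, $\nu^{k+1}$ and $\delta_i^{k+1}$.

In (9), the term $\sigma_1$ has order $t^6$ for $k=0$ and produces the first term of $\hat s^1$. For $k\ge1$ it is negligible, as $4n_{k-1}>2n_k$. This completes the induction. The theorem now follows from regularity and Lemma 2.2. □

For fixed $k$ and $t$, the $k$-fold Newton map is continuous near $z^0(t)$. So the lower bound holds on open sets of starting points which accumulate at the solution set. Consequently, even if null sets of starting points are discarded, an estimate

$$\|x^k-\bar x\|\le C_k\,E(z^0)^{c\,r^k}\quad\text{for all }k,\qquad c>0,$$

is possible only for $r\le(1+\sqrt5)/2$.

### 4.2 Typical starting points

In (13) the copies are much closer to each other than to the solution. For an interior index this is unnecessary. Choose $\mu$ uniformly in $\Delta$, and $u,\eta_1,\dots,\eta_p$ uniformly in the unit balls of $\mathbb R^n$ and $\mathbb R^{m+q}$, all independently. For $\omega=(\mu,u,\eta_1,\dots,\eta_p)$ consider starting points

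$$z^0(\varepsilon)=(\bar x+\varepsilon u,\ \mu+O(\varepsilon),\ \bar w+\varepsilon\eta_1,\dots,\bar w+\varepsilon\eta_p).\tag{14}$$

**Theorem 4.2** *Let Assumption 3.3 hold, let $\bar y$ be interior, and let $\psi=\psi_{FB}$. There is a set $\Omega_p$ of parameters whose probability is positive and at least $1-C/\sqrt p$, with $C$ independent of $p$, and which has the following property. For $\omega\in\Omega_p$ and every fixed $k$, the first $k$ steps of (2) are well defined for small $\varepsilon$, and*

$$\|x^k-\bar x\|\asymp\|T(z^k)\|\asymp\varepsilon^{F_{k+1}}\qquad(\varepsilon\to0).$$

*Proof* **Step 1: leading coefficients.** We compute the limits, marked by a tilde, of

$$\mu^k,\qquad \varepsilon^{-F_{k+1}}(\zeta_1^k,\nu^k),\qquad \varepsilon^{-F_{k+2}}\delta_i^k,\qquad \varepsilon^{-2F_k}(s^k,e_i^k)\qquad(k\ge1).$$

Put also $\tilde s^0=-a^Tu$ and $\tilde e_i^0=\eta_i-Dw(\bar x)u$. Assume for the moment that all $\tilde s^k\neq0$ and that $\mu,\tilde\mu^1,\tilde\mu^2$ have positive entries.

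In the first two steps $W\bar e/s^2$ is bounded, so Lemma 3.2(ii) applies. By (6) and Lemma 3.1(c),

$$\tilde\mu^1=P(\mu,\tilde e^0,\tilde s^0),\qquad \tilde\mu^2=P(\tilde\mu^1,\tilde e^1,\tilde s^1),$$

where

$$P_i(\mu,e,s)=S_i(\mu)+\frac{\mu_i^2}{s^2}\Big(Q(e_i)-\sum_j\frac{\mu_j^2}{\|\mu\|^2}Q(e_j)\Big).\tag{15}$$

By (7),

$$(\tilde\zeta^1,\tilde\nu^1)=(\Lambda,\ell)\sum_i(\tilde\mu_i^1-\mu_i)\eta_i.$$

With $d_i=(u,\eta_i)-\tilde\zeta^1$, formulas (5), (9) and (10) give

$$\tilde e_i^1=\tfrac12(D_w\Phi)^{-1}D^2\Phi[d_i,d_i],\qquad \tilde\delta_i^1=\tilde e_i^1-\tilde e_1^1,\qquad \tilde s^1=-\frac{(\tilde s^0)^2\tilde\mu_1^1}{2\mu_1^2}-\kappa(d_1).\tag{16}$$

In the second step, (8) and (9) give $\tilde\delta_i^2=\beta(\tilde\zeta^1,\tilde\delta_i^1)$ and $\tilde s^2=-\kappa(\tilde\zeta^1)$. Here the $O(E^2)$ terms in (7) also contribute. In this step $W,\xi^+,\nu^+=O(\varepsilon^2)$ and $\sigma_i=O(\varepsilon^4)$. Up to $O(\varepsilon^3)$, the remainders in Lemma 3.1(a) therefore equal their values for $W=0$, $\xi^+=0$, $\nu^+=0$. These values are smooth functions of $(\zeta_1,\nu)$ of size $O(E^2)$. Hence $\tilde\nu^2$ exists, and

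$$\tilde\zeta^2=\Lambda\sum_i(\tilde\mu_i^2-\tilde\mu_i^1)\tilde\delta_i^1+\mathcal N(\tilde\zeta^1,\tilde\nu^1)$$

with a fixed homogeneous quadratic map $\mathcal N$.

For $k\ge2$ we obtain inductively $W\bar e/s^2=O(\varepsilon^{F_{k-1}})$ and $E^2=o(\varepsilon^{F_{k+2}})$. By Lemma 3.2(ii), the limits then obey (11) and $\tilde s^{k+1}=-\kappa(\tilde\zeta^k)$. The only exception is that $\sigma_1$ adds the term $-\bar\mu(\tilde s^2)^2/(2\|\tilde\mu^2\|^2)$ to $\tilde s^3$.

**Step 2: nonvanishing.** The formulas in Step 1 define rational functions of $\omega$. Fix $\hat\mu^0=\mu$ with distinct positive entries, and regular data with $\hat\zeta^0=(u,\eta)$ and $\|u\|,\|\eta\|<1$. Put $\eta_i=\eta+\vartheta\hat\delta_i^0$ and let $\vartheta\to0$.

By (15) and (16), $\tilde\mu^1\to\hat\mu^1$, $\tilde s^1\to\hat s^1$ and $\tilde\mu^2\to\hat\mu^2$. For $k\ge1$ we get inductively

$$\tilde\zeta^k=\vartheta^{F_k}(\hat\zeta^k+o(1)),\quad \tilde\delta_i^k=\vartheta^{F_{k+1}}(\hat\delta_i^k+o(1)),\quad \tilde s^{k+1}=\vartheta^{2F_k}(\hat s^{k+1}+o(1)).$$

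Indeed, the term $\mathcal N$ is $O(\vartheta^2)$ and the extra term in $\tilde s^3$ is $O(\vartheta^4)$, so both are negligible.

Consequently none of the following rational maps vanishes identically: $\tilde s^k$, the $x$-component of $\tilde\zeta^k$, and, for $i\ne j$, the differences $\tilde\delta_i^k-\tilde\delta_j^k$ and $\tilde\mu_i^2-\tilde\mu_j^2$. Let $\Omega_p$ be the set on which all of them are nonzero and $\mu,\tilde\mu^1,\tilde\mu^2$ are positive. The positivity conditions hold on a nonempty open set, as the limit $\vartheta\to0$ shows. The other conditions remove a null set. On $\Omega_p$ the asymptotics follow from Step 1 and Lemma 2.2.

**Step 3: the probability.** If $|Q(e_i)|\le B$ for all $i$ and $s^2\ge4B\|\mu\|^2/\bar\mu$, then (15) gives $P_i\ge S_i/2$.

Choose $B$, independent of $p$, which bounds all $|Q(\tilde e_i^0)|$ and, whenever $\tilde\mu^1\ge0$, also all $|Q(\tilde e_i^1)|$ and $|\kappa(d_1)|$. This is possible because then $\sum_i|\tilde\mu_i^1-\mu_i|\le2\bar\mu$.

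Suppose that $(a^Tu)^2\ge C_1\|\mu\|^2$, with $C_1\ge4B/\bar\mu$. Then $\tilde\mu^1\ge S(\mu)/2$, and (16) gives $|\tilde s^1|\ge C_1\bar\mu/4-B$. Since $\|\tilde\mu^1\|\le\bar\mu$, a large enough $C_1$, independent of $p$, also ensures $\tilde\mu^2\ge S(\tilde\mu^1)/2$.

The variable $a^Tu$ has a bounded density. So the probability of $(a^Tu)^2<C_1\|\mu\|^2$ is at most a constant times

$$\mathbb E\|\mu\|\le(\mathbb E\|\mu\|^2)^{1/2}=\bar\mu\sqrt{2/(p+1)}.\qquad\square$$

For a scalar index we can follow the entire sequence.

**Theorem 4.3** *In the situation of Theorem 4.2 let $m=1$ and $\omega\in\Omega_p$. There are $c,C>0$ such that, for all small $\varepsilon$, the whole sequence (2) is well defined and*

$$(c\varepsilon)^{F_{k+1}}\varrho^{2^k}\ \le\ \|x^k-\bar x\|\ \le\ (C\varepsilon)^{F_{k+1}}\varrho^{2^k}\qquad\text{for all }k\ge0.\tag{17}$$

*Here $\varrho=\varrho(\varepsilon)$ tends to a limit in $(0,1)$ as $\varepsilon\to0$. The multipliers converge to a vertex of $\Delta$, and*

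$$\|x^{k+1}-\bar x\|\,/\,\|x^k-\bar x\|^2\to\infty\qquad(k\to\infty).$$

*The same assertions hold with $\|T(z^k)\|$ in place of $\|x^k-\bar x\|$.*

*Proof* **Step 1: an invariant direction.** Let $\iota=(1,0)\in\mathbb R\times\mathbb R^q$. The gradient of the row $\psi(\gamma_j,-v_j)$ of $\Phi$ equals that of $-\gamma_j$ at all nearby points with $\gamma_j=0$. Vectors in the range of $\Lambda$ have zero $\gamma$-components. Therefore $\beta(\Lambda\delta^\circ,\delta)\in\mathbb R\iota$ for all $\delta^\circ,\delta$.

Assumption 3.3 now gives $\kappa(\Lambda\iota)\ne0$ and $\beta(\Lambda\iota,\iota)\neq0$. Let $\mathcal K_\alpha=\{\delta\mid\|\delta_\gamma\|\le\alpha|\delta_y|\}$. Fix $\alpha>0$ so small that, for $\delta^\circ,\delta\in\mathcal K_{2\alpha}$,

$$|\kappa(\Lambda\delta^\circ)|\asymp\|\delta^\circ\|^2,\qquad \|h\delta^\circ\|\asymp\|\delta^\circ\|,\qquad \|\beta(\Lambda\delta^\circ,\delta)\|\asymp\|\delta^\circ\|\|\delta\|.\tag{18}$$

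Relabel the copies so that the entries of $\tilde\mu^2$ are strictly decreasing. This preserves the asymptotics of Theorem 4.2 for $k\ge2$, since there $W=o(E)$, $s_i/s\to1$, and the $\tilde\delta_i^k$ are distinct. At an iterate put

$$\rho=\frac{\mu_2}{\mu_1},\quad N=\frac W{\|\delta_2\|},\quad R=N\max_{i\ge3}\frac{\mu_i}{\mu_2},\quad X=\frac E\rho,\quad Y=\frac{\|\delta_2\|}\rho,\quad V=\frac{|s|}\rho,$$

with $R=0$ if $p=2$, and

$$\chi=N\Big(\frac{XY}{V^2}+V\Big)+\frac{X^2}Y+\frac VX+X.$$

For a small constant $r>0$, call the iterate *admissible* if

- $\mu\ge0$, $0<\rho\le r$, $R\le r$, $s\neq0$ and $0\ne\delta_2\in\mathcal K_\alpha$;
- some $\delta^\circ\in\mathcal K_{2\alpha}$ satisfies $\|\zeta_1-\Lambda\delta^\circ\|\le r\|\delta^\circ\|$ and $E\le(\|\Lambda\|+\|\ell\|+1)\|\delta^\circ\|$.

**Step 2: one iteration.** Let $r$ be small enough, and consider an admissible iterate with $\chi\le r^2$. We claim that the next iterate exists and is admissible, and that, with uniform constants,

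$$\rho^+=\rho^2(1+O(\chi)),\quad X^+\asymp Y,\quad Y^+\asymp XY,\quad V^+\asymp X^2,\quad N^+=O(N).\tag{19}$$

Since $WE/s^2=NXY/V^2\le\chi$, Lemma 3.2(i) applies. It gives $\mu_i^+=\theta_i(\bar\mu+O(\chi))\ge0$. We have $\mu_1\asymp1$ and $m_i=\mu_i+O(V\mu_2)$. This yields the formula for $\rho^+$, and

$$\mu_i^+/\mu_2^+=O\big((\mu_i/\mu_2+V)^2\big)\qquad(i\ge3).\tag{20}$$

Hence $\mu_2^+=O(\rho\mu_2)$, and the terms with $i\ge3$ contribute $O((R+NV)\mu_2\|\delta_2\|)$ to $\delta'$. Thus

$$\delta'=-\mu_2\big(\delta_2+O(r\|\delta_2\|)\big)\in\mathcal K_{2\alpha}.$$

Moreover $E^2=(X^2/Y)\rho\|\delta_2\|=O(\chi\|\delta'\|)$. By (7) and (18), the second admissibility condition holds at the next iterate with $\delta^\circ$ replaced by $\delta'$, and $E^+\asymp\rho\|\delta_2\|$.

Next, $E\asymp\|\delta^\circ\|$ and $(W+E^2)/E=O(\chi)$. So (8) and (9) give

$$\delta_2^+=\beta(\Lambda\delta^\circ,\delta_2)+O(rE\|\delta_2\|),\qquad s^+=-\kappa(\Lambda\delta^\circ)+O(rE^2),\qquad W^+=O(EW).$$

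By Step 1, $\delta_2^+\in\mathcal K_\alpha$, $\|\delta_2^+\|\asymp E\|\delta_2\|$ and $|s^+|\asymp E^2$. This proves (19). Finally, $N\ge1$ and (20) give $R^+=O((R+NV)^2)=O(r^2)$. Hence $R^+\le r$, and likewise $\rho^+\le r$. The claim follows.

**Step 3: induction.** For $k\ge4$ the vectors $\tilde\delta_i^k$ lie in $\mathbb R\iota$, and their ratios do not depend on $k$. The ratios of the entries of $\tilde\mu^k$ are squared in each step. Hence there is $k_0\ge5$ such that $z^{k_0}$ is admissible for small $\varepsilon$.

Attach the iteration number as a subscript to the quantities from Step 1. By Theorem 4.2 and its proof, the numbers

$$L_k=|\log X_k-F_{k+1}\log\varepsilon|,\quad L_k'=|\log Y_k-F_{k+2}\log\varepsilon|,\quad L_k''=|\log V_k-2F_k\log\varepsilon|$$

and $N_k$ are bounded at $k=k_0$, uniformly in $\varepsilon$. As long as Step 2 applies, (19) gives

$$L_{k+1}\le L_k'+O(1),\qquad L_{k+1}'\le L_k+L_k'+O(1),\qquad L_{k+1}''\le2L_k+O(1).$$

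So all three are $O(F_k)$, and $\log N_k=O(k)$, uniformly in $k$ and $\varepsilon$.

The exponents of $\varepsilon$ in $XY/V^2$, $X^2/Y$ and $V/X$ are $F_{k-3}$, $F_{k-1}$ and $F_{k-2}$. As $k$ and $F_k$ are $O(F_{k-3})$, we obtain

$$\chi_k\le(C'\varepsilon)^{F_{k-3}},$$

with $C'$ independent of $k$ and $\varepsilon$. For $C'\varepsilon\le r^2$, Step 2 therefore applies at every $k\ge k_0$.

By the first relation in (19), the limit $\log\varrho=\lim_k2^{-k}\log\rho_k$ exists, and $\log\rho_k-2^k\log\varrho=O(\varepsilon)$ uniformly in $k\ge k_0$. Taking $k=k_0$ shows that $\varrho(\varepsilon)$ has a limit in $(0,1)$.

At admissible iterates, $\|\xi\|\asymp\|T(z)\|\asymp E=\rho X$. This proves (17) for $k\ge k_0$, and Theorem 4.2 covers the remaining $k$. Since $\rho_k\to0$ and $R_k\le r$, the multipliers converge to a vertex. Finally, $E_{k+1}/E_k^2\asymp Y_k/X_k^2\ge1/\chi_k\to\infty$. □

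### 4.3 The min function and the damped method

The next two results do not need Assumption 3.3.

**Theorem 4.4** *Let $\psi=\psi_{min}$.*

*(a) Suppose that $\bar y$ is not a vertex and $\hat\mu^0>0$. For almost all initial data in (13) there is $c>0$ such that, for small $t$, every solution $z^+$ of the first Newton equation has $\|\mu^+-\mu\|\ge c\,t^{-2}$.*

*(b) Suppose that $\bar y$ is interior. For almost all $\omega$ in (14) there is $c>0$ such that, for small $\varepsilon$, every solution $z^+$ of the first Newton equation has $\|x^+-\bar x\|\ge c$.*

*Proof* At these starting points $\mu_i>s_i$, so the second block of (2) says that all $\sigma_i$ vanish.

(a) The rows of $\Phi$ for active constraints now equal $v_j$ locally, and $D_yg=\sum_j\bar\gamma_jD_yv_j$. Hence

$$b(\zeta,\delta)=\delta_y^T\big(\nabla^2_{yx}\mathcal L\,\zeta_x+\nabla_y^2\mathcal L\,\zeta_y\big).$$

As $\bar y$ is not a vertex, the lower level second order condition gives $\nabla_y^2\mathcal L\ne0$. So $b(\hat\zeta^0,\hat\delta_2^0)\neq0$ for almost all data.

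By Lemma 3.1(a), $\xi^+=O(E^2+W\|\mu^+-\mu\|)$. If $\|\mu^+-\mu\|=o(t^{-2})$ along a sequence $t\to0$, then $\zeta_1^+=o(t^3)$. Lemma 3.1(b) gives the contradiction

$$0=\sigma_2-\sigma_1=t^8\big(b(\hat\zeta^0,\hat\delta_2^0)+o(1)\big).$$

(b) Lemma 3.1(c) gives $Q(\tilde e_1^0)-Q(\tilde e_2^0)=O(\varepsilon+\|\xi^+\|)$. The left-hand side is nonzero for almost all $\omega$, because $\nabla_y^2g$ is negative definite. □

**Theorem 4.5** *Let $\psi=\psi_{FB}$, let $\mu\in\Delta$ be positive with $\mu_1\ne\mu_2$, and put $J=DT(\bar z_\mu)$. Suppose that every eigenvector of $J^TJ$ with eigenvalue in $\{1,\lambda^{-1},\lambda^{-2},\dots\}$ is supported on the multipliers of inactive lower level constraints. Then for almost every direction $u$ and every $k$ there is $c_k>0$ such that, for small $\varepsilon$, the damped method started at $\bar z_\mu+\varepsilon u$ takes only gradient steps in its first $k$ iterations, and*

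$$\|T(z^k)\|\ge c_k\,\varepsilon.$$

*Proof* For $u=(u_x,u_\mu,u_1,\dots,u_p)$ write $\check u_i=(u_x,u_i)$, and define the quadratic form

$$\Gamma(u)=b\big(\tfrac12(\check u_1+\check u_2),u_2-u_1\big)+\frac{(DG\,\check u_2)^2}{2\mu_2}-\frac{(DG\,\check u_1)^2}{2\mu_1}.$$

Suppose that a Newton direction $d$ is kept at points $z=\bar z_\mu+\varepsilon u+o(\varepsilon)$, along a sequence $\varepsilon\to0$. The descent test gives $c_0\|d\|^{r_0-1}\le\|\nabla\Psi(z)\|$, so $d\to0$. For $z^+=z+d$, formula (5) yields

$$\sigma_i=-\varepsilon^2(DG\,\check u_i)^2/(2\mu_i)+o(\varepsilon^2).$$

Lemma 3.1(a) then gives $\zeta_1^+=o(\varepsilon)$, and Lemma 3.1(b) gives $\Gamma(u)=0$.

Thus, if $\Gamma(u)\ne0$, a gradient step is taken for small $\varepsilon$. It leads to

$$\bar z_\mu+\varepsilon(I-\lambda^jJ^TJ)u+o(\varepsilon).$$

Here $j$ is bounded, since $\nabla\Psi$ is Lipschitz near $\bar z_\mu$.

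Let $u^*$ have the components $u_x=a$, $u_\mu=0$ and $u_i=Dw(\bar x)a$. Then

$$\Gamma(u^*)=\tfrac12\|a\|^4(\mu_2^{-1}-\mu_1^{-1})\neq0.$$

The vector $u^*$ vanishes on the inactive multipliers, so it is orthogonal to the eigenvectors in the hypothesis. It therefore lies in the range of each finite product $\Pi$ of matrices $I-\lambda^jJ^TJ$. Hence $\Gamma\circ\Pi\ne0$, and almost every $u$ satisfies $\Gamma(\Pi u)\neq0$ for all these countably many products.

For such $u$, induction shows that the first $k$ steps are gradient steps and that $z^k=\bar z_\mu+\varepsilon\Pi u+o(\varepsilon)$, with $\Pi$ from a finite set. Since $\Gamma(\Pi u)\neq0$, we have $E(z^k)\asymp\varepsilon$. Now apply Lemma 2.2. □

*Remark 4.6* The hypothesis on eigenvalues greater than one excludes only countably many $\lambda$. For the eigenvalue one, multiply $f$, $g$ and the active $v_j$ by a factor $c>0$. Then $J=J_0+cJ_1$, where $J_0$ consists of the columns of the inactive multipliers. On vectors supported on these multipliers, $Ju=(Bu,-u)$ with a matrix $B$ independent of $c$. On $\ker B$ the matrix $J^TJ$ is the identity. On the orthogonal complement of $\ker B$ in the whole space, $\det(J^TJ-I)$ is a polynomial in $c$ which is nonzero at $c=0$. So the hypothesis for the eigenvalue one holds for all but finitely many scalings.

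## 5 Examples

Both examples are linear semi-infinite programs with a convex lower level, and both satisfy Assumption 2.1. For $p=1$ the estimate (3) therefore holds.

*Example 5.1* An interior scalar index:

$$\min\ x_2\quad\text{s.t.}\quad x_1y+1+y-\exp(y)-x_2\le0\ \text{ for all } y\in[-1,1].$$

Take $v=(y-1,-y-1)$. Near the solution $\bar x=0$, $\bar y=0$ we have

$$y(x)=\log(1+x_1),\qquad \varphi(x)=(1+x_1)\log(1+x_1)-x_1-x_2.$$

Thus $\bar\mu=1$, $a=(0,-1)^T$, $H=\operatorname{diag}(1,0)$ and $h\iota=(-1,0)^T$. One finds $\kappa(\Lambda\iota)=\frac12$ and $\beta(\Lambda\iota,\iota)=-\iota$. Assumption 3.3 holds with $\delta^*=-\iota$, so Theorems 4.1–4.4 apply. Table 1 compares the correct choice $p=1$ with the a priori bound $p=n=2$.

**Table 1** Exponent of $\varepsilon$ in the error after $k$ steps with $\psi_{FB}$

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
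| $p=1$, at least | 1 | 2 | 4 | 8 | 16 | 32 | 64 | 128 |
| $p=2$, $\omega\in\Omega_2$, exactly | 1 | 1 | 2 | 3 | 5 | 8 | 13 | 21 |

*Example 5.2* Robust optimization with ball uncertainty, where $n=m\ge2$:

$$\min\ -x_1\quad\text{s.t.}\quad x^Ty-1\le0\ \text{ for all } y \text{ with } \tfrac12(\|y\|^2-1)\le0.$$

Let $u_1,u_2$ be the first two unit vectors. Then $\bar x=\bar y=a=u_1$, $\bar\gamma=\bar\mu=1$ and $H=I-u_1u_1^T$. With $\xi=h\delta=-H\delta_y$ we get $\Lambda\delta=(\xi,\xi,0)$ and

$$\kappa(\Lambda\delta)=\xi^T\xi,\qquad \beta(\Lambda\delta,\delta)=\big(\delta_\gamma\xi+(\xi^T\delta_y)u_1,\ -\xi^T\delta_y\big).$$

Assumption 3.3 holds with the complex vector $\delta^*=(u_1+\mathrm i\,u_2,-1)$, for which $\kappa(\Lambda\delta^*)=-1$. So Theorems 4.1 and 4.4(a) apply in every dimension $n\ge2$.

## 6 Final remarks

Strict complementarity can be removed from the convergence theory of the semismooth approach [11, 12]. Our results show that a superfluous copy of an active index cannot be admitted without losing the estimate (3), even at a nondegenerate minimizer. They also separate the two NCP functions, which have the same convergence guarantee for $p=1$.

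The loss comes from the choice of step. Near a zero with positive multipliers, $T$ is smooth and Lemma 2.2 provides a local error bound. The Levenberg-Marquardt method of [14] therefore reduces the distance to the solution set quadratically there.

Three cases are not covered by our analysis: minimizers with several distinct active indices, trajectories on which a multiplier becomes negative, and estimates uniform in $k$ for $m>1$ or for an index on the boundary.

## Appendix A

### A.1 The Fischer-Burmeister function

**Lemma A.1** *Let $\mu\ge0$, $r=\sqrt{\mu^2+s^2}>0$ and $m=\frac12(r+\mu-s)$. Then $|m-\mu|\le|s|$. The linearization of $\psi_{FB}$ at $(\mu,s)$ vanishes at $(\mu^+,\sigma)$ if and only if $s^2\mu^++2m^2\sigma=0$.*

*Proof* The first assertion follows from $0\le r-\mu\le|s|$. By positive homogeneity, the linearization equals $\big((\mu-r)\mu^++(s-r)\sigma\big)/r$. Multiply it by $-r(r+\mu)\neq0$, and use $(r-\mu)(r+\mu)=s^2$ and $(r-s)(r+\mu)=2m^2$. □

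### A.2 Genericity of the third order condition

**Proposition A.2** *Let $n\ge2$, and suppose that $\bar y$ is not a vertex. Fix the values and first derivatives of $f,g,v$ at $(\bar x,\bar y)$. Among the second and third derivatives which are compatible with Assumption 2.1, those violating Assumption 3.3 lie in a proper algebraic subset.*

*Proof* The maps $\Lambda,\beta,\kappa$ depend rationally on these derivatives, which we allow to be complex. By Chevalley's theorem on projections, the set on which the maps are defined and Assumption 3.3 holds is constructible. If it has an interior point, its complement lies in a proper algebraic subset, and the same is then true over the reals. By the implicit function theorem, it suffices to give one instance in which $\kappa(\Lambda\delta^*)\neq0$ and $\delta^*$ is a nonsingular solution of $\beta(\Lambda\delta,\delta)=\delta$.

Assume $(\bar x,\bar y)=0$. Choose a unit vector $u\perp a$, and a unit vector $\eta\in\mathbb R^m$ orthogonal to the active gradients $\nabla_yv_j$. By linear independence there is a matrix $U$ with $U^T\eta=u$ and $D_xv_j+D_yv_jU=0$ for all active $j$. Take $f$ and $v$ affine, and let $g$ be its prescribed affine part plus

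$$\tfrac12\|x\|^2-\tfrac12\|y-Ux\|^2-\tfrac12(u^Tx)\big(\eta^T(y-Ux)\big)^2.$$

Then $w(x)=(Ux,\bar\gamma)$, $H=\bar\mu I$ and $h(\eta,0)=-u/\bar\mu$. The gradients of the NCP rows of $\Phi$ are constant along the graph of $w(\cdot)$, and $D_w\Phi\,(\eta,0)=(-\eta,0)$. Hence

$$\beta(\Lambda\delta,\delta)=(u^Th\delta)(\eta^T\delta_y)\,(\eta,0).$$

This map fixes $\delta^*=-\bar\mu(\eta,0)$, and $\kappa(\Lambda\delta^*)=\frac12$. Its Jacobian at $\delta^*$ has rank one and, by homogeneity, the eigenvalue $2$. So $1$ is not an eigenvalue, and the solution is nonsingular. □
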